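# The Optimal Width for Low-Rank Factorization of Smooth Convex Losses under Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex problems over $n\times n$ positive semidefinite matrices are often solved by writing $X=VV^T$, where $V$ has $p$ columns, and running a local method on $V$. For a general loss, this factorization is known to have no spurious second-order stationary points when $p\ge n$. For a generic linear term, $p\gtrsim\sqrt{2m}$ also suffices, where $m$ is the number of examples or penalized constraints.

We determine the width needed when the objective contains a Gaussian linear term. Suppose that the loss is convex with curvature at most $\beta$ along rank-two directions, that the noise has operator norm of order $\sigma$, and that $\operatorname{tr}X\le R$. For $\beta R\ge\sigma$, we show that width
$$p=O\big((\beta R/\sigma)^{3/5}n^{2/5}\big)$$
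suffices with high probability. The bound does not depend on $m$, and it requires no strong convexity, restricted isometry, or planted solution. A lower bound shows that it is optimal up to an absolute constant for $1\le\beta R/\sigma\le n$. We apply the result to quadratic networks, linearized low-rank adaptation, and semidefinite programs in penalty form.

## 1 Introduction

Many learning problems ask for a matrix that minimizes a convex loss. Examples include matrix completion, metric learning, training a network with quadratic activations, and fine-tuning a layer of a linearized network. The full matrix is expensive to store, so practitioners optimize over a thin factor instead. This approach, due to Burer and Monteiro (2003), gives up convexity, and a local method may stop at a point that does not solve the original problem. A basic question is how wide the factor must be to rule this out.

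Dimension counting gives one answer. If the loss depends on $m$ linear measurements, then after almost any linear perturbation, a width $p$ with $p(p+1)/2>m$ is enough. This width grows with the amount of data, and it gives no saving once $m$ reaches $n(n+1)/2$. Much smaller widths are known to suffice under structural assumptions such as restricted isometry. For semidefinite programs, Waldspurger (2021, Section 6.4) identifies the behavior below $\sqrt{2m}$ as a major open question.

In this paper we study that range of widths for smooth convex losses, which include semidefinite programs in penalty form. We use the smoothed model of Bhojanapalli et al. (2018), in which the loss is arbitrary and a Gaussian linear term is added to it. The answer depends on the dimension $n$ and on one ratio, $\kappa=\beta R/\sigma$, which compares the curvature of the loss with the noise.

Our contributions are the following.

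- We show that, with high probability, every second-order stationary point of trace at most $R$ has rank below $200\,\kappa^{3/5}n^{2/5}$. From that width on, all such points are exact global optima (Theorem 1).
- We deduce width bounds that do not grow with the number of examples, for empirical risk minimization with weight decay and for penalized semidefinite programs (Corollaries 1 and 2).
- We give a loss for which every width below $\frac16\kappa^{3/5}n^{2/5}$ fails, so both exponents are optimal (Theorem 2).

These results concern exact stationary points of the perturbed problem. They do not give running times, and they do not cover hard equality constraints.

### 1.1 Related Work

Barvinok (1995) and Pataki (1998) showed that semidefinite programs with $m$ constraints have solutions of rank at most $\sqrt{2m}$. Boumal et al. (2016) proved that, for smooth constraints and generic costs, the factorization has no spurious points above this rank. Waldspurger and Waters (2020) showed that the threshold is essentially tight for statements that hold for almost every cost.

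The smoothed analyses of Bhojanapalli et al. (2018), Pumir et al. (2018), and Cifuentes and Moitra (2019) also handle approximate stationarity, but they need width of order at least $\sqrt m$. Du and Lee (2018) and Jang et al. (2024) obtain the same threshold for quadratic networks and for low-rank adaptation, using a randomly perturbed weight decay. Their perturbations can be arbitrarily small. Our bound depends on the size of the perturbation, and it is smaller than theirs when $m\gg\kappa^{6/5}n^{4/5}$.

A second line of work obtains small widths from structure. Examples are incoherence (Ge et al., 2016), strong convexity together with a low-rank optimum (Zhang, 2022), a well-conditioned dual certificate (Rakoto Endor and Waldspurger, 2024), and bounded rank-width (Wu, 2026). Without such structure, Mei et al. (2017) show for the Max-Cut relaxation that second-order points are within $O(1/p)$ of the optimum, relative to the range of the objective. That guarantee is approximate at every width.

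The exponent $2/5$ was predicted for the rank of the ground state of a vector spin glass by Hastings (2000); see also Aspelmeier and Moore (2004). That model is the Max-Cut relaxation with a purely Gaussian cost. The recent preprint arXiv:2612.48601 determines the asymptotic rank of optima in a random-matrix model of this relaxation. These works treat the global optimum of one random program, whereas we treat all second-order points of an arbitrary smooth convex loss.

Our proof uses a technique from the analysis of objective perturbation by Chaudhuri et al. (2011). One solves the stationarity condition for the noise, and then compares two noise values that produce the same solution through a ratio of densities and a ratio of Jacobians. In our setting one noise value may have many stationary points, so the change of variables takes the form of a Kac–Rice formula. The fixed-matrix estimate (10) below is a variant of the usual Gaussian comparison bound on the top eigenvalue (Davidson and Szarek, 2001).

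## 2 Model

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator or Euclidean norm, and $X^+$ for the pseudoinverse. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Factorized optimization

Let $J:\mathbb S^n\to\mathbb R$ be convex and twice continuously differentiable. We wish to minimize $J$ over $X\succeq0$. The factorization of width $p$ is $h_p(V)=J(VV^T)$, where $V\in\mathbb R^{n\times p}$. With $X=VV^T$, $S=\nabla J(X)$ and $\Delta=VZ^T+ZV^T$, we have
$$\nabla h_p(V)=2SV,\qquad \nabla^2h_p(V)[Z,Z]=2\operatorname{tr}(Z^TSZ)+\nabla^2J(X)[\Delta,\Delta].\tag{1}$$

**Definition 1.** A point $V$ is *second-order stationary* if $\nabla h_p(V)=0$ and $\nabla^2h_p(V)\succeq0$. Such a point is *spurious* if $VV^T$ does not minimize $J$ over $X\succeq0$.

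It is well known that a second-order stationary point of rank less than $p$ is not spurious (Journée et al., 2010). Indeed, take a unit vector $z$ with $Vz=0$ and put $Z=qz^T$ in (1). This gives $q^TSq\ge0$ for every $q$. Together with $SX=0$, this is the optimality condition of the convex problem. It therefore suffices to bound the rank of second-order stationary points.

### 2.2 Assumptions on the loss

**Definition 2.** A convex, twice continuously differentiable function $f:\mathbb S^n\to\mathbb R$ is *$(\beta,R)$-smooth* if
$$\nabla^2f(X)[E,E]\le\beta,\qquad E=(qq'^T+q'q^T)/\sqrt2,$$
for all orthonormal $q,q'$ and all $X\succeq0$ with $\operatorname{tr}X\le R$.

This is weaker than having a $\beta$-Lipschitz gradient in Frobenius norm. We assume no lower bound on the curvature beyond convexity.

### 2.3 Perturbation model

Let $W$ be a GOE matrix, that is, a random element of $\mathbb S^n$ with density $\gamma(W)\propto e^{-\|W\|_F^2/4}$. For a fixed $(\beta,R)$-smooth loss $f$ and $\sigma>0$, we set
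$$J(X)=f(X)-\frac{\sigma}{\sqrt n}\langle W,X\rangle,\qquad \kappa=\max\{1,\beta R/\sigma\}.\tag{2}$$

We use three standard results.

1. **Sudakov–Fernique inequality** (Adler and Taylor, 2007). Let $(G_\theta)$ and $(G'_\theta)$ be continuous Gaussian processes on a compact set, with the same means. If $\operatorname{Var}(G_\theta-G_{\theta'})\le\operatorname{Var}(G'_\theta-G'_{\theta'})$ for all $\theta,\theta'$, then $\mathbb E\max G_\theta\le\mathbb E\max G'_\theta$.

2. **Gaussian concentration.** If $\psi$ is $L$-Lipschitz in Frobenius norm, then $\mathbb P(\psi(W)>\mathbb E\psi(W)+t)\le e^{-t^2/(4L^2)}$. Since $\mathbb E\lambda_{\max}(W)\le2\sqrt n$, this gives $\mathbb P(\|W\|>3\sqrt n)\le2e^{-n/4}$ (Davidson and Szarek, 2001).

3. **Area formula** (Federer, 1969). Let $\pi$ be a $C^1$ map into $\mathbb S^n$ from a Riemannian manifold of the same dimension, with absolute Jacobian determinant $\operatorname{Jac}\pi$. For every Borel set $\mathcal A$,
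$$\mathbb E\,\#\{z\in\mathcal A:\pi(z)=W\}=\int_{\mathcal A}\gamma(\pi(z))\operatorname{Jac}\pi(z)\,dz.$$

## 3 Guarantees for the factorized problem

**Theorem 1.** *Let $f$ be $(\beta,R)$-smooth, let $J$ be given by (2), and let $k_0=200\,\kappa^{3/5}n^{2/5}$. With probability at least $1-Ce^{-cn^{1/5}}$, the following holds for all $p$ simultaneously. Every second-order stationary point $V$ of $h_p$ with $\|V\|_F^2\le R$ has rank less than $k_0$. In particular, if $p\ge k_0$, then no such point is spurious.*

Taking $p=n$ shows that every minimizer of the convex problem with trace at most $R$ also has rank less than $k_0$.

Multiplying $J$ by $\sqrt n/\sigma$ and enlarging $\beta$ if necessary, we assume throughout this section that
$$J(X)=f(X)-\langle W,X\rangle,\qquad B:=\beta R=\kappa\sqrt n\ge\sqrt n,\qquad k_0=200B^{3/5}n^{1/10}.$$

The proof assigns a new noise matrix to each pair consisting of a noise matrix and one of its second-order points of rank $k$. The assignment is injective, and for typical noise it expands Gaussian measure by a factor $e^{\Omega(k^2)}$. Since the total measure is one, such pairs must be rare.

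### 3.1 Stationary points of a fixed rank

The positive semidefinite matrices of rank $k$ form a smooth manifold. Its normal space at $X$ is $N_X=\{S\in\mathbb S^n:SX=0\}$, and its tangent space is $T_X=N_X^\perp$. The normal bundle
$$\mathcal B_k=\{(X,S):X\succeq0,\ \operatorname{rank}X=k,\ S\in N_X\}$$
is a smooth manifold with the same dimension as $\mathbb S^n$.

For $(X,S)\in\mathcal B_k$, choose an orthonormal basis such that
$$X=\sum_{a\le k}y_aq_aq_a^T,\quad y_1\ge\dots\ge y_k>0,\qquad S=\sum_{j>k}\xi_jq_jq_j^T,$$
and put $y_j=0$ for $j>k$. An orthonormal basis of $T_X$ is given by
$$E_{aa}=q_aq_a^T,\qquad E_{ai}=(q_aq_i^T+q_iq_a^T)/\sqrt2\qquad(a\le k,\ a<i\le n).$$
Let $H=H(X,S)$ be the self-adjoint operator on $T_X$ with quadratic form
$$\langle\Delta,H\Delta\rangle=\nabla^2f(X)[\Delta,\Delta]+2\operatorname{tr}(S\Delta X^+\Delta).$$

**Lemma 1.**

*(i) If $V$ is second-order stationary of rank $k$, and $X=VV^T$, then $(X,\nabla J(X))\in\mathcal B_k$ and $H\succeq0$ at this pair.*

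*(ii) If $(X,S)\in\mathcal B_k$ and $\operatorname{tr}X\le R$, then*
$$\langle E_{ab},HE_{ab}\rangle\le\beta\quad(a<b\le k),\qquad \langle E_{aj},HE_{aj}\rangle\le\beta+\xi_j/y_a\quad(a\le k<j).\tag{3}$$
*If also $H\succeq0$, then $\xi_j\ge-\beta y_k$ for every $j>k$.*

*Proof.* For (i), rotate the columns of $V$ and delete the zero columns, so that $V$ has exactly $k$ columns. It remains second-order stationary. By (1), $SX=0$.

Every $\Delta\in T_X$ has the form $VZ^T+ZV^T$. Since $SV=0$ and $V^TX^+V=I_k$, we have $\operatorname{tr}(S\Delta X^+\Delta)=\operatorname{tr}(Z^TSZ)$. Thus (1) gives $H\succeq0$.

For (ii), the term $2\operatorname{tr}(S\Delta X^+\Delta)$ equals $0$ at $E_{ab}$ and $\xi_j/y_a$ at $E_{aj}$. Definition 2 then gives (3). The last claim is the second bound in (3) with $a=k$. ∎

### 3.2 The change of variables

Fix an integer $k$ with $k_0\le k\le n$, and let $\tau=R/k$. Define
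$$\varphi(y)=\frac{4\beta\tau y}{y+\tau},\qquad F(X)=\varphi(X)=4\beta\tau X(X+\tau I)^{-1}.$$
The function $\varphi$ is strictly increasing on $[0,\infty)$, and
$$2\beta\min(y,\tau)\le\varphi(y)\le4\beta\min(y,\tau).\tag{4}$$
The derivative of $F$ at $X$ sends $\Delta$ to $4\beta\tau^2(X+\tau I)^{-1}\Delta(X+\tau I)^{-1}$. Its restriction $K$ to $T_X$ is diagonal in our basis:
$$KE_{ai}=\frac{4\beta\tau^2}{(y_a+\tau)(y_i+\tau)}E_{ai}.\tag{5}$$

We compare two maps from $\mathcal B_k$ to $\mathbb S^n$,
$$\pi(X,S)=\nabla f(X)-S,\qquad \Theta(X,S)=\nabla f(X)-S+F(X).$$
The first returns the noise $W$ for which $\nabla J(X)=S$. Let $\mathcal G\subset\mathbb S^n$ be the set of typical noise matrices constructed in Lemma 4 below, and put
$$\mathcal A_k=\{(X,S)\in\mathcal B_k:\operatorname{tr}X\le R,\ H\succeq0,\ \pi(X,S)\in\mathcal G\}.$$
On $\mathcal A_k$ we have $y_k\le\tau$.

*Proof of Theorem 1.* We first compute the Jacobians. Differentiating $SX=0$ shows that the tangent vectors to $\mathcal B_k$ at $(X,S)$ are
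$$(\Delta,\ N-S\Delta X^+-X^+\Delta S),\qquad \Delta\in T_X,\ N\in N_X.$$
The derivative of $\pi$ sends this vector to
$$\nabla^2f(X)\Delta+S\Delta X^++X^+\Delta S-N.$$
As a map on $T_X\oplus N_X$, this is block triangular with diagonal blocks $H$ and $-I$. For $\Theta$, the diagonal blocks are $H+K$ and $-I$. Hence $\operatorname{Jac}\pi$ and $\operatorname{Jac}\Theta$ equal $|\det H|$ and $|\det(H+K)|$, up to a common positive factor that depends on the metric.

By Lemma 3 below,
$$\gamma(\pi)\operatorname{Jac}\pi\le e^{-k^2/40}\,\gamma(\Theta)\operatorname{Jac}\Theta\qquad\text{on }\mathcal A_k.$$
By Lemma 2 below, $\Theta$ is injective on $\mathcal A_k$. Applying the area formula to both maps gives
$$\mathbb E\,\#\{z\in\mathcal A_k:\pi(z)=W\}\le e^{-k^2/40}\,\mathbb E\,\#\{z\in\mathcal A_k:\Theta(z)=W\}\le e^{-k^2/40}.$$

Suppose that $W\in\mathcal G$, and that some $h_p$ has a second-order stationary point of rank $k$ with $\|V\|_F^2\le R$. By Lemma 1, the count on the left is then at least one. The failure probability is therefore at most
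$$\mathbb P(W\notin\mathcal G)+ne^{-k_0^2/40}.$$
Lemma 4 and the bound $k_0\ge200n^{2/5}$ give the stated probability. The claim about spurious points follows from Section 2.1. ∎

The first of the lemmas used above shows that $F$ compensates for the negative eigenvalues of $S$. It is essential here that the two points have the same rank.

**Lemma 2.** *The map $\Theta$ is injective on $\mathcal A_k$.*

*Proof.* Suppose that $\Theta(X,S)=\Theta(X',S')$, with the labels chosen so that $y_k\ge y'_k$. Take the inner product with $X-X'$. Using the monotonicity of $\nabla f$ and $SX=S'X'=0$, we get
$$0\ge\langle F(X)-F(X'),X-X'\rangle+\langle S,X'\rangle+\langle S',X\rangle.$$
Let $o_{ij}=\langle q_i,q'_j\rangle^2$. This matrix is doubly stochastic, so the first term equals
$$\sum_{i,j}o_{ij}(\varphi(y_i)-\varphi(y'_j))(y_i-y'_j).$$
We bound the other two terms using $\xi_i\ge-\beta y_k$ and $\xi'_j\ge-\beta y'_k$. This yields
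$$\begin{aligned}0\ge{}&\sum_{i,j\le k}o_{ij}(\varphi(y_i)-\varphi(y'_j))(y_i-y'_j)\\&+\sum_{i\le k<j}o_{ij}(\varphi(y_i)-\beta y'_k)y_i+\sum_{j\le k<i}o_{ij}(\varphi(y'_j)-\beta y_k)y'_j.\end{aligned}\tag{6}$$
The weights in the second and third sums have the same total, $\omega=k-\sum_{i,j\le k}o_{ij}$.

For $i\le k$, (4) gives $\varphi(y_i)\ge2\beta y_k$. The second sum is therefore at least $\beta y_k^2\omega$.

In the third sum, $(\varphi(y'_j)-\beta y_k)y'_j$ is nonnegative if $y'_j\ge y_k/2$, again by (4). Otherwise it is at least $-\beta y_k^2/2$. The third sum is therefore at least $-\beta y_k^2\omega/2$.

Every term of the first sum is nonnegative. So (6) forces $\omega=0$, and it forces all those terms to vanish. Since $\varphi$ is strictly increasing,
$$\|X-X'\|_F^2=\sum_{i,j}o_{ij}(y_i-y'_j)^2=0.$$
Thus $X=X'$, and then $S=S'$. ∎

In the next lemma, the directions inside the range of $X$ supply the expansion. The remaining tangent directions pay for the decrease in Gaussian density.

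**Lemma 3.** *For $(X,S)\in\mathcal A_k$ and $W=\pi(X,S)$,*
$$\gamma(W+F(X))\det(H+K)\ge e^{k^2/40}\,\gamma(W)\det H.$$

*Proof.* We may assume that $H\succ0$, since otherwise the right side is zero. Write $\varphi_a=\varphi(y_a)$ and $w_a=q_a^TWq_a$.

We begin with the determinants. Let $M=K^{-1/2}HK^{-1/2}$ and $\psi(x)=\log(1+1/x)$. The function $\psi$ is convex and decreasing. By Jensen's inequality,
$$\log\frac{\det(H+K)}{\det H}=\operatorname{tr}\psi(M)\ge\sum_E\psi(\langle E,ME\rangle),$$
where $E$ runs over our basis of $T_X$. Every summand is positive.

At least $k/2$ indices $a\le k$ have $y_a\le2\tau$. By (3) and (5), each pair of these indices contributes at least $\log(13/9)$. Since $k\ge10$, there are at least $k^2/10$ such pairs, and together they contribute at least $k^2/30$.

For $a\le k<j$, we have $KE_{aj}=(\varphi_a/y_a)E_{aj}$. By (3) and (4), this direction contributes at least
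$$\log\Big(1+\frac{\varphi_a}{\xi_j+\beta y_a}\Big)\ge\frac{\varphi_a}{\xi_j+\beta y_a+\varphi_a}\ge\frac{\varphi_a}{\xi_j+5\beta y_a}.$$

Partition the indices $a\le k$ into $I_0=\{a:y_a\le\tau\}$ and $I_\nu=\{a:2^{\nu-1}\tau<y_a\le2^\nu\tau\}$ for $\nu\ge1$. Put
$$\varepsilon_\nu=1200\cdot2^\nu\beta\tau,\qquad g_\nu=\operatorname{tr}(S+\varepsilon_\nu I)^{-1}=\frac{k}{\varepsilon_\nu}+\sum_{j>k}\frac1{\xi_j+\varepsilon_\nu}.$$
By Lemma 1, $S+\varepsilon_\nu I\succ0$. For $a\in I_\nu$, we have $5\beta y_a\le\varepsilon_\nu$. Moreover, $\sum_a\varphi_a\le4B$ and $k/\varepsilon_\nu\le k^2/(1200B)$. Hence
$$\log\frac{\det(H+K)}{\det H}\ge\frac{k^2}{30}-\frac{k^2}{300}+\sum_\nu\sum_{a\in I_\nu}\varphi_ag_\nu.\tag{7}$$

We turn to the densities. Since $\varphi_a\le4B/k$,
$$\log\frac{\gamma(W+F(X))}{\gamma(W)}=-\frac12\sum_a\varphi_aw_a-\frac14\sum_a\varphi_a^2\ge-\frac12\sum_a\varphi_aw_a-\frac{4B^2}k.\tag{8}$$

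For $a\in I_\nu$, the number $c_a=2^\nu\varphi_a/(8\beta y_a)$ lies in $[0,1]$. Apply Lemma 4 with these weights, with $c_a=0$ outside $I_\nu$, and with $\varepsilon=\varepsilon_\nu$. It gives
$$\sum_{a\in I_\nu}\varphi_a\Big(\frac{w_a}2-g_\nu\Big)\le12B\,2^{-\nu}n^{1/4}\sqrt{\varepsilon_\nu+n^{1/10}}\le12B\,2^{-\nu/2}n^{1/4}\sqrt{\varepsilon_0+n^{1/10}}.$$
Summing over $\nu$, we see that the two logarithms in (7) and (8) add up to at least
$$\frac{3k^2}{100}-41Bn^{1/4}\Big(\sqrt{1200B/k}+n^{1/20}\Big)-\frac{4B^2}k.\tag{9}$$

The conditions $200B^{3/5}n^{1/10}\le k\le n$ and $B\ge\sqrt n$ imply
$$\frac{B^{3/2}n^{1/4}}{k^{5/2}}\le200^{-5/2},\qquad\frac{Bn^{3/10}}{k^2}\le200^{-2},\qquad\frac{B^2}{k^3}\le200^{-10/3}.$$
The subtracted terms in (9) thus total less than $0.004k^2$, and (9) exceeds $k^2/40$. ∎

### 3.3 Correlation between the noise and a stationary point

It remains to show that $q_a^TWq_a$ is, on average, not much larger than twice the trace of the resolvent of $S$. The difficulty is that $\nabla f(X)$ depends on $W$ in a way we do not control. We avoid a union bound over its possible values by keeping $f$ inside a Gaussian comparison. This step uses convexity but not the curvature bound.

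**Lemma 4.** *There is a closed set $\mathcal G\subset\mathbb S^n$, with $\mathbb P(W\notin\mathcal G)\le Ce^{-cn^{1/5}}$, such that the following holds for every $W\in\mathcal G$.*

*Let $X=\sum_ay_aq_aq_a^T\succeq0$ be a spectral decomposition with $\operatorname{tr}X\le R$, and suppose that $S=\nabla f(X)-W$ satisfies $SX=0$. Then, for all $\varepsilon>0$ with $S+\varepsilon I\succ0$ and all $c_a\in[0,1]$,*
$$\sum_ac_ay_a\Big(q_a^TWq_a-2\operatorname{tr}(S+\varepsilon I)^{-1}\Big)\le3Rn^{1/4}\sqrt{\varepsilon+n^{1/10}}.$$

*Proof.* By adjusting $C$, we may assume that $n$ is large. Put $u=n^{1/10}$.

*The comparison.* Let $\theta$ range over the compact set of triples consisting of

- an orthonormal basis $(e_i)$ of $\mathbb R^n$;
- numbers $x_i\ge0$ with $\sum_ix_i\le R$;
- numbers $s_i\in[0,\sqrt3]$.

Define
$$X_\theta=\sum_ix_ie_ie_i^T,\qquad Y_\theta=\sum_i\sqrt{1+s_i^2}\,x_ie_ie_i^T,\qquad Z_\theta=\sum_is_ix_ie_ie_i^T.$$
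For a positive integer $g\le3\sqrt n$, put $d_\theta=f(X_\theta)+g\sum_is_i^2x_i$. With $W'$ an independent copy of $W$, let
$$\Phi_g(W)=\max_\theta\big[\langle W,Y_\theta\rangle-d_\theta\big],\qquad \Psi_g(W)=\mathbb E_{W'}\max_\theta\big[\langle W,X_\theta\rangle+\langle W',Z_\theta\rangle-d_\theta\big].$$

Orthonormality gives $\|Y_\theta\|_F^2=\|X_\theta\|_F^2+\|Z_\theta\|_F^2$. Also, $\sqrt{1+s^2}\sqrt{1+s'^2}\ge1+ss'$, and the products $x_ix'_j\langle e_i,e'_j\rangle^2$ are nonnegative. Hence
$$\langle Y_\theta,Y_{\theta'}\rangle\ge\langle X_\theta,X_{\theta'}\rangle+\langle Z_\theta,Z_{\theta'}\rangle.$$
It follows that
$$\|Y_\theta-Y_{\theta'}\|_F^2\le\|X_\theta-X_{\theta'}\|_F^2+\|Z_\theta-Z_{\theta'}\|_F^2.$$
The Sudakov–Fernique inequality now gives $\mathbb E\Phi_g\le\mathbb E\Psi_g$.

Let $\mathcal G$ be the set of $W$ such that $\|W\|\le3\sqrt n$ and $\Phi_g(W)-\Psi_g(W)\le Ru/2$ for all these $g$. Each difference $\Phi_g-\Psi_g$ is $3R$-Lipschitz, so
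$$\mathbb P(W\notin\mathcal G)\le2e^{-n/4}+3\sqrt n\,e^{-u^2/144}.$$

Now fix $W\in\mathcal G$, and fix $X$, $\varepsilon$ and $(c_a)$ as in the statement. Write $T=S+\varepsilon I$, $\bar g=\operatorname{tr}T^{-1}$ and $w_a=q_a^TWq_a$. Since $w_a\le3\sqrt n$, the claim is immediate if $\bar g\ge\frac32\sqrt n$ or $\varepsilon+u\ge\sqrt n$. Assume that neither holds, and take $g=\lceil\bar g\rceil$.

*An upper bound on $\Psi_g$.* Convexity and $SX=0$ give $-J(X_\theta)\le-J(X)-\langle S,X_\theta\rangle$. Therefore
$$\Psi_g(W)\le-J(X)+R\varepsilon+R\,\mathbb E_{W'}\Big[\max_{0\le s\le\sqrt3}M_s\Big]_+,\qquad M_s=\lambda_{\max}(sW'-T)-gs^2.$$
The matrix $T$ is fixed in this expectation. For unit vectors $q,q'$,
$$\operatorname{Var}(q^TW'q-q'^TW'q')=4(1-\langle q,q'\rangle^2)\le4\|q-q'\|^2.$$
Let $\zeta$ be a standard Gaussian vector. A second use of Sudakov–Fernique gives
$$\mathbb E\lambda_{\max}(sW'-T)\le\mathbb E\max_{\|q\|=1}\big[2s\langle\zeta,q\rangle-q^TTq\big]\le s^2\,\mathbb E\,\zeta^TT^{-1}\zeta=s^2\bar g.\tag{10}$$
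Thus $\mathbb EM_s\le0$ for every $s$.

Each $M_s$ is $\sqrt3$-Lipschitz in $W'$. Take a grid of $O(\sqrt n)$ values of $s$, with spacing at most $n^{-1/2}$. By concentration, the expected positive part of the maximum over this grid is at most $C\sqrt{\log n}$. As a function of $s$, $M_s$ has Lipschitz constant at most $\|W'\|+2\sqrt3g$, whose mean is $O(\sqrt n)$. Passing from the grid to the whole interval therefore costs $O(1)$. We conclude that
$$\Psi_g(W)\le-J(X)+R\big(\varepsilon+C\sqrt{\log n}\big).\tag{11}$$

*A lower bound on $\Phi_g$.* Let $\alpha\in(0,1]$. Choose $\theta$ from the spectral decomposition of $X$, with $\sqrt{1+s_a^2}=1+\alpha c_a$. Then $s_a^2=2\alpha c_a+\alpha^2c_a^2\le3$. Since $g\le\bar g+1$,
$$\Phi_g(W)\ge-J(X)+\alpha\sum_ac_ay_a(w_a-2\bar g)-\alpha^2\bar gR-3R.\tag{12}$$

For large $n$, we have $C\sqrt{\log n}+3\le u/2$. Combining (11), (12) and the definition of $\mathcal G$ gives
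$$\sum_ac_ay_a(w_a-2\bar g)\le R\Big(\frac{\varepsilon+u}{\alpha}+\frac32\alpha\sqrt n\Big).$$
The choice $\alpha=n^{-1/4}\sqrt{\varepsilon+u}<1$ proves the lemma. ∎

## 4 Applications

### 4.1 Empirical risk minimization with weight decay

Consider the empirical risk $L(X)=\frac1m\sum_{i=1}^m\ell_i(\langle A_i,X\rangle)$ and the training objective
$$h_p(V)=L(VV^T)+\operatorname{tr}(V^T\Lambda V),\qquad\Lambda=\lambda I-\frac\sigma{\sqrt n}W,\qquad0<\sigma\le\lambda/6.\tag{13}$$
When $\|W\|\le3\sqrt n$, the regularizer lies between $\frac\lambda2\|V\|_F^2$ and $\frac{3\lambda}2\|V\|_F^2$. It is thus a random anisotropic form of weight decay.

**Corollary 1.** *Suppose that $A_i\in\mathbb S^n$ and $\|A_i\|\le1$. Suppose that each $\ell_i$ is nonnegative and twice continuously differentiable, with $0\le\ell_i''\le b$. If*
$$p\ge200\max\Big\{1,\frac{4bL(0)}{\lambda\sigma}\Big\}^{3/5}n^{2/5},$$
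*then, with probability at least $1-Ce^{-cn^{1/5}}$, the objective (13) has no spurious second-order stationary point.*

*Proof.* Let $f(X)=L(X)+\lambda\operatorname{tr}X$. For $E$ as in Definition 2, we have $\langle A_i,E\rangle^2\le2$. So $f$ is $(2b,R)$-smooth for every $R$.

If $\|W\|\le3\sqrt n$, then at any stationary point
$$0=\langle\nabla L(X)+\Lambda,X\rangle\ge L(X)-L(0)+\tfrac\lambda2\operatorname{tr}X.$$
All stationary points therefore have trace at most $R=2L(0)/\lambda$, and Theorem 1 applies. ∎

Two standard models have this form.

*Quadratic networks.* The network $x\mapsto\sum_{j\le p}(v_j^Tx)^2$ corresponds to $A_i=x_ix_i^T$, with inputs in the unit ball of $\mathbb R^n$. For fixed $b$, $L(0)$, $\lambda$ and $\sigma$, it is enough to use $O(n^{2/5})$ hidden units, on any data set of any size.

*Linearized low-rank adaptation.* An update $V_1V_2^T$ to a $d_1\times d_2$ layer changes the $i$-th linearized prediction by $\operatorname{tr}(G_i^TV_1V_2^T)$, where $G_i$ is the gradient of that prediction with respect to the layer. Take
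$$V=\begin{pmatrix}V_1\\V_2\end{pmatrix},\qquad A_i=\frac12\begin{pmatrix}0&G_i\\G_i^T&0\end{pmatrix}.$$
If $\|G_i\|\le2$ and the same parameters are fixed, then adapter rank $O((d_1+d_2)^{2/5})$ suffices. As in Jang et al. (2024), the perturbation acts on the stacked factor $V$.

### 4.2 Semidefinite programs in penalty form

**Corollary 2.** *Let*
$$f(X)=\langle A_0,X\rangle+\frac\mu2\sum_{i=1}^m(\langle A_i,X\rangle-b_i)^2,$$
*where $\mu>0$ and $A_i\in\mathbb S^n$. Suppose that $\sum_{i=1}^m(q^TA_iq')^2\le\rho$ for all orthonormal $q,q'$. Then the conclusion of Theorem 1 holds with $\kappa=\max\{1,2\mu\rho R/\sigma\}$.*

*Proof.* We have $\nabla^2f(X)[E,E]=2\mu\sum_{i=1}^m(q^TA_iq')^2\le2\mu\rho$. ∎

The cost $A_0$ and the targets $b_i$ are arbitrary, and the constraints affect the width only through $\rho$.

## 5 Lower bound

We now show that Theorem 1 cannot be improved by more than a constant factor.

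**Theorem 2.** *Suppose that $1\le\kappa=\beta R/\sigma\le n$. There is a $(\beta,R)$-smooth loss for which the following holds with probability tending to one as $n\to\infty$, uniformly in $\kappa$. For every $p<\frac16\kappa^{3/5}n^{2/5}$, the function $h_p$ has a spurious second-order stationary point with $\|V\|_F^2\le R$.*

*Proof.* Put $\eta=(\kappa/n)^{2/5}\in[n^{-2/5},1]$ and
$$f(X)=\tfrac\beta2\|X\|_F^2+\sigma(2-\eta)\operatorname{tr}X.$$
Up to an additive constant,
$$J(X)=\tfrac\beta2\|X-Y\|_F^2,\qquad Y=\frac\sigma\beta\Big(\frac W{\sqrt n}-(2-\eta)I\Big).$$
The unique minimizer $X^*$ over $X\succeq0$ is the positive part of $Y$. Its rank $r$ is the number of eigenvalues of $W/\sqrt n$ above $2-\eta$.

We use two consequences of eigenvalue rigidity (Erdős et al., 2012). With probability tending to one:

- the top eigenvalue of $W/\sqrt n$ is at most $2+n^{-1/2}$;
- for all $t\in[-2,2]$, the number of its eigenvalues above $t$ is within $n^{1/10}$ of $\frac n{2\pi}\int_t^2\sqrt{4-x^2}\,dx$.

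For $\eta\le1$, the semicircle mass of $[2-\eta,2]$ lies between $\eta^{3/2}/(\sqrt3\pi)$ and $2\eta^{3/2}/(3\pi)$. Since $n\eta^{3/2}=\kappa^{3/5}n^{2/5}\ge n^{2/5}$, for large $n$ we obtain
$$\tfrac16n\eta^{3/2}\le r\le\tfrac14n\eta^{3/2},\qquad\operatorname{tr}X^*\le\frac{2\sigma\eta}\beta\,r\le\frac R2.$$

For $p<r$, a global minimizer $V$ of $h_p$ keeps the $p$ largest eigenvalues of $X^*$. It is second-order stationary and satisfies $\|V\|_F^2\le R/2$. It is spurious because $VV^T\ne X^*$. ∎

## 6 Discussion and Conclusions

We have determined the width at which factorization becomes exact for every smooth convex loss in the Gaussian smoothed model. For $1\le\kappa\le n$, this width is $\Theta(\kappa^{3/5}n^{2/5})$. It rises from order $n^{2/5}$, when the noise is comparable to the curvature, to order $n$, when $\sigma=\beta R/n$. Up to a constant, no loss needs more width than the isotropic quadratic of Theorem 2, however many examples it involves.

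Exact and approximate optimality behave differently. Lemma 1 and convexity show, even without noise, that a second-order point of width $p$ and trace at most $R$ is within $\beta R^2/p$ of the best value in the trace ball. The dependence on $n$ is the price of making this gap exactly zero.

Three questions remain open. The first concerns approximate stationarity. A version of Theorem 1 with polynomial tolerances would give running times at the optimal width.

The second concerns hard constraints. Our bound deteriorates as the penalty in Corollary 2 grows, so equality-constrained programs need a different argument.

The third is whether a smaller width suffices when the perturbed problem happens to have a solution of very low rank. In our lower bound, the obstruction is the rank of the solution itself.
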